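# Guarded NANCOVA: Nonparametric Analysis of Covariance Without Assuming Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based analysis of covariance (NANCOVA) accommodates ordinal outcomes and covariates, but its validity rests on equal covariate distributions across groups. We determine what it costs to give up this assumption. Group allocation may depend arbitrarily on $d$ covariates, subject to overlap and to bounds on their copula density. The outcome is assumed to be stochastically monotone in the covariates, and no smoothness is required. (i) For $d\le2$, the asymptotic cost is zero: we construct a rank test that keeps its level under confounding and, in a randomized experiment, has at least the local power of resampling NANCOVA. (ii) For $d\ge3$, the root-$N$ rate is lost. Even if the $N$ subjects were in fact randomized, the smallest difference in relative effects that a valid test can uniformly detect has the exact order $N^{-(2d+1)/(d(d+2))}$. (iii) For $d\ge4$, every valid test has Pitman efficiency zero in a fixed linear model. (iv) Under arbitrary imbalance, the exact order for stochastically ordered effects is $N^{-\min\{1/2,\,2/(d+2)\}}$. The main tool is a confidence bound for the confounding bias that measures imbalance only where the outcome regression can be steep.

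***Keywords:*** analysis of covariance, confounding, ordinal data, relative effect, rank-based, monotonicity, minimax testing, wild bootstrap

## 1 Introduction

*Covariate adjustment* has two purposes in the comparison of treatment groups: it reduces variability, and it removes confounding. For ordinal data, rank methods have mainly served the first purpose. The NANCOVA of Bathke and Brunner [3] corrects the *relative effects* of the outcome for chance imbalances in the covariate ranks, and Thiel et al. [17] equipped it with an asymptotically exact bootstrap test. Both require the covariates to be equally distributed in all groups. Recent adjusted Wilcoxon and transformation-model tests likewise rely on randomization [10, 19]. Thiel et al. warn that systematic imbalance can inflate the type-I error and that sufficient balance is hard to verify. They name the weakening of this assumption as an open problem.

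Some other assumption must take its place. With a continuous covariate, no test that is valid for all allocation mechanisms and all outcome distributions has nontrivial power [12, 16]. The conventional substitute is smoothness [1, 14, 18], which refers to distances between covariate values. On ordinal scales, the natural substitute is *monotonicity*: patients with better baseline scores tend to have better outcomes. Hore et al. [8] showed that monotonicity permits finite-sample valid tests, based on pairs with ordered covariates, and studied their power. To our knowledge, it has been open whether a test that does not assume randomization can match one that does, and how the answer depends on the number of covariates.

In this paper, we show that this is possible, uniformly over monotone outcome models, if and only if there are at most two covariates. We also find the exact loss beyond that point (Table 1). All rates are attained by rank procedures, while the lower bounds hold for all tests.

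**Table 1.** Smallest uniformly detectable difference in relative effects. The first row is classical.

| Randomization | $d\le2$ | $d=3$ | general $d\ge3$ |
|---|---|---|---|
| holds and is assumed | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| holds but is not assumed | $N^{-1/2}$, no loss of local power | $N^{-7/15}$ | $N^{-(2d+1)/(d(d+2))}$ |
| may fail (ordered effects) | $N^{-1/2}$ | $N^{-2/5}$ | $N^{-2/(d+2)}$ |

The second row is our main result. Its exponent arises because the jump surfaces of a monotone regression can be located approximately, but only approximately. The exponent in the third row is the one that the theory of Robins et al. [14] suggests for Lipschitz regressions, and we adapt their random-sign construction.

Several other ingredients are established. We use augmented weighting [13] with cross-fitting [5], and we widen intervals by a bias bound, as in [2]. Second-order U-statistics have been used to calibrate confidence sets [15] and to detect bias in causal estimators [9]. Bracketing a monotone function by local averages at many scales is familiar from confidence bands [6], and antichains drive the lower bounds for isotonic regression [7]. Hiding the position of a perturbation is related to sparse priors for quadratic functionals [4].

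**Paper Outline.** Section 2 fixes the model and its assumptions. Section 3 introduces the bias bound and the resulting test. Section 4 gives the detection boundaries, and Section 5 concludes. All proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Basic Definitions

We observe $N$ independent copies $(G_k,X_k,Y_k)$ of $(G,X,Y)\sim P$. Here, $G\in\{1,\dots,a\}$ with $a\ge2$ is the *group*, $X$ contains $d$ covariates, and $Y$ is a real outcome that may have ties. Given the group labels, this is the $a$-sample layout of [17].

Ties in covariates are broken at random. This amounts to replacing a covariate value $x$, with marginal cdf $F$, by $F(x-)+V\{F(x)-F(x-)\}$ for an independent uniform $V$. The original covariate is a nondecreasing function of the new one. As our procedures use only ranks, we may therefore assume that $X\in[0,1)^d$ has uniform margins.

**Adjusted Relative Effects.** Let $H(y)=P(Y<y)+\frac12P(Y=y)$ be the normalized pooled cdf. We define
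$$m_i(x)=E\big(H(Y)\mid X=x,G=i\big),\qquad w_i=E\,m_i(X).$$
Thus, $w_i$ is the relative effect of group $i$ after standardization to the pooled covariate distribution.

**Balance.** Let $\pi_i(x)=P(G=i\mid X=x)$ and $\kappa_i=P(G=i)$. We measure imbalance by
$$\Delta=\max_i\{\operatorname{Var}\pi_i(X)\}^{1/2}.$$
We call $P$ *balanced* if $\Delta=0$, that is, if $G$ and $X$ are independent, as under randomization. In that case, $w_i$ is the ordinary relative effect that NANCOVA estimates.

### 2.2 Technical Assumptions

Fix $0<c\le1/(50a)$. The model $\mathcal P$ consists of all $P$ with the following properties for every $i$:

- **(B1)** For every $y$, $P(Y>y\mid X=x,G=i)$ is nondecreasing in each coordinate of $x$.
- **(B2)** $X$ has a density with values in $[c,1/c]$.
- **(B3)** $\pi_i(x)\ge c$ for all $x$.
- **(B4)** $E\big[\mathbf 1(G=i)\{H(Y)-m_i(X)\}^2\big]\ge c$.

All four assumptions are invariant under strictly increasing transformations of the original variables. (B1) replaces the randomization assumption. (B2) concerns only the copula and is void for $d=1$. Some such condition is needed, since (B1) says nothing if no two covariate vectors are comparable. (B3) is the usual overlap condition, and it is the only restriction on the allocation. (B4) excludes degenerate variances.

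### 2.3 Hypotheses

The hypothesis of no group effect reads
$$\mathcal H_0:\ Y\text{ and }G\text{ are conditionally independent given }X.$$
It implies $w_1=\dots=w_a$. Let $\mathcal P_0$ be the set of all $P\in\mathcal P$ that satisfy $\mathcal H_0$, whether balanced or not. We consider two classes of alternatives:

- $\mathcal A_{\rm bal}(\rho)$ contains the balanced $P\in\mathcal P$ with $w_j-w_i\ge\rho$ for some $i,j$.
- $\mathcal A_{\rm ord}(\rho)$ contains the $P\in\mathcal P$ for which there are $i,j$ with $w_j-w_i\ge\rho$ such that, at every $x$, the outcome is stochastically at least as large in group $j$ as in group $i$.

Fix $0<\alpha<\beta<1$. The *detection boundary* $\rho_N^{\rm bal}$ is the infimum of all $\rho$ for which some test has level $\alpha$ on $\mathcal P_0$ and power at least $\beta$ throughout $\mathcal A_{\rm bal}(\rho)$. We define $\rho_N^{\rm ord}$ in the same way.

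## 3 Guarded NANCOVA

In this section, we construct an adjusted estimator together with a confidence bound for its confounding bias. The test rejects only if no bias within this bound explains the observed group differences.

**Motivation.** The bias is an inner product between the imbalance and the part of $m_i$ that the adjustment has missed. By monotonicity, structure on scales below $h$ contributes at most $O(h)$. On larger scales, imbalance can be measured by checking whether neighboring subjects share a group too often. Doing so uniformly over the covariate space is too noisy, even for $d=2$. However, a monotone function can be steep only on a small set. We therefore give a pair of neighbors a large weight only where the data cannot rule out a steep regression.

**Rank Grids.** Split the sample into parts I, II and III of size $n=\lfloor N/3\rfloor\ge2$. Let $\langle x\rangle$ be the smallest integer power of two that is at least $x$, and put
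$$\gamma=\min\Big\{\frac58,\frac{2d+1}{d(d+2)}\Big\},\qquad h=\langle n^{-\gamma}\rangle,\qquad s=\langle n^{-1/\max(d,3)}\rangle .$$
Let $r_j=2^jh$ for $j=0,\dots,J$, where $J$ is determined by $r_J=\langle n^{-1/(2d)}\rangle$.

Part I provides the normalized empirical cdf $\widehat H$ of the outcome and the proportions $\widehat\kappa_i=(1+\#\{k:G_k=i\})/(n+1)$. It also provides cut points for each covariate, namely the order statistics of ranks $\lceil lnh\rceil$ for $l=1,\dots,1/h-1$. We rescale each axis piecewise linearly so that the $l$-th cut point becomes $lh$. Let $\mathcal D_j$ be the partition of the rescaled unit cube into half-open cubes $Q$ with side $r_j$, volume $|Q|$ and lower corner $x_Q$. Membership in these cubes depends only on ranks.

**Estimators.** For a union $Q$ of grid cubes, let $\widehat m_i(Q)$ be the mean of $\widehat H(Y_k)$ over the subjects of part II with $G_k=i$ and $X_k\in Q$. An empty mean is zero. For $x\in Q\in\mathcal D_J$, put $\widehat m_i(x)=\widehat m_i(Q)$. We estimate $w_i$ by
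$$\widetilde w_i=\frac1n\sum_{k\in\rm III}\big\{\widehat m_i(X_k)+\widehat\zeta_{ik}\big\},\qquad \widehat\zeta_{ik}=\frac{\mathbf 1(G_k=i)}{\widehat\kappa_i}\big\{\widehat H(Y_k)-\widehat m_i(X_k)\big\}.\tag{1}$$

**Steepness Weights.** Fix $i$. For a grid cube $Q$ with side $r$ and for $l=0,1,\dots$, let $R_l=2^l\max(r,s)$ and
$$Q_l^-=x_Q+[-R_l,0)^d,\qquad Q_l^+=x_Q+[r,r+R_l)^d .$$
These boxes lie coordinatewise below and above $Q$. If both fit into the unit cube, put $\widehat D_l(Q)=\{\widehat m_i(Q_l^+)-\widehat m_i(Q_l^-)\}_+$. Otherwise, put $\widehat D_l(Q)=1$. Define
$$\lambda(Q)=\inf_{l\ge0}\big\{\widehat D_l(Q)+2^{-5l/4}\big\}\in(0,1].\tag{2}$$
For $Q\in\mathcal D_j$ with $j<J$, set $\lambda_Q=\lambda(Q')$, where $Q'\in\mathcal D_{j+1}$ is the parent of $Q$. For $Q\in\mathcal D_J$, set $\lambda_Q=1$.

**Bias Bound.** With $W_k=\mathbf 1(G_k=i)/\widehat\kappa_i-1$, the weighted imbalance at scale $j$ and its noise level are
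$$\widehat S_j=\frac1{n(n-1)}\sum_{Q\in\mathcal D_j}\frac{\lambda_Q}{|Q|}\sum_{\substack{k\ne k'\in\rm III\\X_k,X_{k'}\in Q}}W_kW_{k'},\qquad t_j=\frac1n\Big(\sum_{Q\in\mathcal D_j}\lambda_Q^2\Big)^{1/2}.$$
Let $v_j=r_j$ for $j<J$ and $v_J=1/(nr_J^d)$. The bias bound is
$$\widetilde B_i=h+\sum_{j=0}^J(j+1)\sqrt{v_j\big\{(\widehat S_j)_++t_j\big\}}.\tag{3}$$
Finally, we rotate the roles of the three parts cyclically. The averages of (1) and (3) over the three rotations are denoted by $\widehat w_i$ and $\widehat B_i$.

The first theorem states that $\widehat B_i$ covers the bias under every allocation mechanism and is small under balance. Its size is governed by
$$\varepsilon_N=N^{-5/9}\quad(d\le2),\qquad \varepsilon_N=N^{-(2d+1)/(d(d+2))}\quad(d\ge3).$$

**Theorem 1.** *There is a constant $C=C(a,d,c)$ such that, for all $P\in\mathcal P$, $L\ge1$ and $i$,*
$$P\big(|\widehat w_i-w_i|>L(\widehat B_i+N^{-1/2})\big)\le C(L^{-2}+N^{-1}),\tag{4}$$
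$$P\big(\widehat B_i>L(\varepsilon_N+\Delta N^{-1/(4d)}\log N)\big)\le C(L^{-1}+N^{-1}).\tag{5}$$

Thus, (4) yields confidence intervals for the adjusted relative effects without randomization. For $d\le2$ and balanced groups, (5) shows that the data themselves certify a bias of smaller order than the standard error.

**Resampling Test.** Let $\mathbf T=\mathbf I_a-\frac1a\mathbf 1\mathbf 1'$. The *guarded ANOVA-type statistic* is
$$A_N=N\min\big\{\|\mathbf T(\widehat{\mathbf w}-\mathbf u)\|^2:\ |u_i|\le\widehat B_i\log N\text{ for all }i\big\}.$$
Let $\widehat\sigma_i^2$ be the mean of $\widehat\zeta_{ik}^2$ over all $3n$ subjects. Guarded NANCOVA rejects $\mathcal H_0$ if $A_N$ exceeds the $(1-\alpha)$ quantile of $\|\mathbf T\mathbf Z^*\|^2$, where $\mathbf Z^*\sim\mathcal N(\mathbf 0,\operatorname{diag}(\widehat\sigma_i^2))$. This is a wild bootstrap of the residuals $\widehat\zeta_{ik}$ with Gaussian weights. The test does not require knowledge of $c$.

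To describe its local power, fix a balanced $P_0\in\mathcal P_0$. Let $(P_t)$ be a path that is differentiable in quadratic mean at $P_0$, has score $\dot\ell$, and leaves the law of $(G,X)$ unchanged. Under $P_0$, define
$$\delta_i=E\big(H(Y)\dot\ell\mid G=i\big),\qquad\sigma^2=E\operatorname{Var}\big(H(Y)\mid X\big).$$
Let $\sigma_{\rm lin}^2\ge\sigma^2$ be the residual variance from the linear regression of $H(Y)$ on the normalized cdf transforms of the original covariates. Put $\Pi(\mathbf v)=P(\|\mathbf T(\mathbf Z+\mathbf v)\|^2>q)$, where $\mathbf Z\sim\mathcal N(\mathbf 0,\operatorname{diag}(1/\kappa_i))$ and $q$ is chosen so that $\Pi(\mathbf 0)=\alpha$.

**Theorem 2.**

*(i) For every $d$, guarded NANCOVA satisfies $\limsup_N\sup_{P\in\mathcal P_0}P(\text{reject})\le\alpha$.*

*(ii) For $d\le2$, its power under $P_{1/\sqrt N}$ converges to $\Pi(\boldsymbol\delta/\sigma)$. If $P_0$ meets the assumptions of [17], the power of resampling NANCOVA converges to $\Pi(\boldsymbol\delta/\sigma_{\rm lin})\le\Pi(\boldsymbol\delta/\sigma)$.*

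Note that $\sigma^2$ is the smallest variance obtainable by subtracting any function of the covariates from $H(Y)$. With one or two covariates, guarded NANCOVA therefore matches the ANOVA-type test of an analyst who knows both that the study was randomized and which adjustment is optimal.

## 4 Detection Boundaries

In this section, we show that the restriction to two covariates is inherent in the problem. The symbol $\asymp$ denotes equality for large $N$ up to positive factors that depend only on $a,d,c,\alpha,\beta$.

### 4.1 Balanced Covariates

**Theorem 3.** *It holds that*
$$\rho_N^{\rm bal}\asymp N^{-1/2}\quad(d\le2),\qquad\rho_N^{\rm bal}\asymp N^{-(2d+1)/(d(d+2))}\quad(d\ge3).$$
*The rate is attained by rejecting when the intervals $\widehat w_i\pm L(\widehat B_i+N^{-1/2})$ have no common point, for a sufficiently large constant $L$.*

By (4), this test also keeps its level under the weaker hypothesis $w_1=\dots=w_a$. Hence, the same boundary applies to that hypothesis.

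The least favorable alternatives in Theorem 3 are threshold models in which the groups differ only near the threshold. From four covariates on, the root-$N$ rate is lost even in a linear model with a constant effect. Let $e_1=-1$, $e_2=1$, and $e_g=0$ for $g>2$.

**Theorem 4.** *Let $d\ge4$. Under $P_\tau$, let $X$ and $G$ be independent and uniform, and let $Y\in\{-1,1\}$ satisfy*
$$E(Y\mid X=x,G=g)=(x_1+x_2+x_3+x_4)/16+\tau e_g.$$
*If tests $\varphi_N$ satisfy $\limsup_N\sup_{P\in\mathcal P_0}E_P\varphi_N\le\alpha$, then $\limsup_NE_{P_{\delta/\sqrt N}}\varphi_N\le\alpha$ for every $\delta>0$.*

### 4.2 Unbalanced Covariates

Guarded NANCOVA remains consistent under imbalance, by Theorem 1. For the optimal rate, we instead compare neighbors whose covariates favor the presumably inferior group, following the principle of [8].

**Ordered Pairs Test.** Construct the grid from part I with $h=\langle n^{-\min\{1/2,\,2/(d+2)\}}\rangle$. For groups $i\ne j$, *link* subject $k$ to subject $k'$ in part III if $G_k=j$, $G_{k'}=i$, and $X_k\in Q$, $X_{k'}\in Q+h\mathbf 1$ for some $Q\in\mathcal D_0$. Define
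$$U_{ij}=\sum_{\text{links }(k,k')}\big\{\widehat H(Y_k)-\widehat H(Y_{k'})\big\}=\sum_kc_k\widehat H(Y_k),$$
where $c_k$ is the signed number of links of subject $k$. Reject if $U_{ij}>\{\frac12\log(a^2/\alpha)\sum_kc_k^2\}^{1/2}$ for some $i\ne j$.

**Theorem 5.**

*(i) Suppose that $\mathcal H_0$ holds and that the common conditional outcome distribution is monotone as in (B1). Then the ordered pairs test has level $\alpha$ for every sample size, covariate distribution and allocation mechanism.*

*(ii) It holds that $\rho_N^{\rm ord}\asymp N^{-\min\{1/2,\,2/(d+2)\}}$, and the ordered pairs test attains this rate.*

Running the tests of Theorems 3 and 5 at level $\alpha/2$ each gives one rank test that attains both boundaries.

## 5 Conclusion

We have determined the price of dropping the randomization assumption from nonparametric analysis of covariance when the outcome is monotone in the covariates. With one or two covariates, there is asymptotically no price. With three or more, knowing that a study was randomized is worth a power of the sample size, and no balance diagnostic can replace that knowledge.

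**Scope.** The results concern confounding by observed covariates whose direction of influence is known. Theorem 2 tests equality of the conditional outcome distributions, which under balance is a stronger hypothesis than the marginal one in [17]. Except for Theorem 5(i), our guarantees are asymptotic or involve unspecified constants. We have not run simulations, and we expect the bound (3) to be conservative in small samples.

**Future Work.** A sharper calibration of (3) is the main step toward routine use. Two theoretical questions also remain. The first is whether, for $d=3$, a valid test can be efficient at individual smooth distributions; Theorems 3 and 4 do not exclude this. The second is how far (B2) can be weakened, for instance to include Gaussian copulas.

## A Proofs

Throughout, $C$ denotes constants that depend only on $a,d,c$ and may change from line to line.

### A.1 Auxiliary Results

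**Conditioning on Part I.** Fix one rotation. Each spacing between neighboring cut points, including the end points $0$ and $1$, has a $\operatorname{Beta}(k,n+1-k)$ distribution with $|k-nh|\le2$. Let $\mathcal E$ be the event that all spacings lie in $[h/2,2h]$ and that all $\widehat\kappa_i\ge c/2$. Since $nh\ge n^{3/8}$, the binomial Chernoff bound and a union bound give $P(\mathcal E^c)\le C/N$. Moreover, by the Dvoretzky–Kiefer–Wolfowitz inequality and the binomial variance formula,
$$E\|\widehat H-H\|_\infty^2+E(\widehat\kappa_i-\kappa_i)^2\le C/N.\tag{6}$$

Unless stated otherwise, we now condition on part I, assume $\mathcal E$, and use the rescaled covariates. Then $|W_k|\le C$, and $|Q|/C\le P(X\in Q,G=i)\le C|Q|$ for every measurable subset $Q$ of the unit cube.

Let $f_i(x)=E(\widehat H(Y)\mid X=x,G=i)$. By (B1), $f_i$ is nondecreasing with values in $[0,1]$. Also, $\|f_i-m_i\|_\infty\le\|\widehat H-H\|_\infty$. We drop the index $i$ where possible and write
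$$\bar f(Q)=E\big(f(X)\mid X\in Q,G=i\big),\qquad\operatorname{osc}(Q)=\sup_Qf-\inf_Qf.$$
If $\widehat m(Q)$ averages $K$ observations, its conditional mean squared error is at most $1/(K+1)$. For $K\sim\operatorname{Bin}(n,p)$, we have $E\{1/(K+1)\}\le1/(np)$. Hence,
$$E\{\widehat m(Q)-\bar f(Q)\}^2\le C/(n|Q|).\tag{7}$$
We also use Hoeffding's variance bound for a U-statistic with symmetric kernel $\psi$:
$$\operatorname{Var}(U)\le\frac4nE\big[E\{\psi(Z_1,Z_2)\mid Z_1\}^2\big]+\frac2{n(n-1)}E\psi(Z_1,Z_2)^2.\tag{8}$$

Extend $f$ monotonically to $\mathbb R^d$ by $f(x)=\sup\{f(x'):x'\in[0,1)^d,\ x'\le x\}$, with $\sup\emptyset=0$.

**Lemma 1.** *For the grid with side $r$ and a nonnegative integer multiple $R$ of $r$,*
$$\sum_Q|Q|\big\{f(x_Q+(r+R)\mathbf 1)-f(x_Q-R\mathbf 1)\big\}\le d(r+2R).$$
*In particular, $\sum_Q|Q|\operatorname{osc}(Q)\le dr$.*

*Proof.* The cubes form at most $dr^{1-d}$ diagonal chains $Q,Q+r\mathbf 1,\dots$. Along each chain, the differences telescope to at most $(r+2R)/r$. Multiply by $|Q|=r^d$. ∎

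### A.2 Properties of the Weights

The weights dominate the local oscillation and are nevertheless small in mean square.

**Lemma 2.** *For the grid with side $r$,*
$$E\,\frac{\operatorname{osc}(Q)}{\lambda(Q)}\le C\ \text{ for every }Q,\qquad E\sum_Q|Q|\lambda(Q)^2\le C\max(r,s).$$

*Proof.* Let $\eta_l=2^{-5l/4}$. Put $D_l(Q)=\bar f(Q_l^+)-\bar f(Q_l^-)$ if both boxes fit, and $D_l(Q)=1$ otherwise. By monotonicity, $\operatorname{osc}(Q)\le D_l(Q)$. The cubes whose boxes do not fit have total volume at most $2dR_l$. Thus, Lemma 1 gives
$$\sum_Q|Q|D_l(Q)\le5dR_l.\tag{9}$$
Let $\epsilon_l=|\widehat D_l(Q)-D_l(Q)|$, which vanishes unless the boxes fit. If they fit, then $R_l\le1$, so that $nR_l^d\ge nR_l^{\max(d,3)}\ge8^l$. By (7),
$$E\epsilon_l^2\le C8^{-l}.\tag{10}$$

For every $l$,
$$\operatorname{osc}(Q)\le\widehat D_l(Q)+\epsilon_l\le\{\widehat D_l(Q)+\eta_l\}\Big(1+\sum_{k\ge0}\epsilon_k/\eta_k\Big).$$
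Take the infimum over $l$. The first claim follows because $E\sum_k\epsilon_k/\eta_k\le C\sum_k2^{-k/4}$.

For the second claim, fix $k\ge0$. Let $l(Q)$ be the smallest $l\ge k$ with $D_l(Q)\ge\eta_k$. This index is nonrandom, and it is finite because $D_l(Q)=1$ for large $l$. If $\lambda(Q)>3\eta_k$, then $\widehat D_l(Q)>2\eta_k$ for all $l\ge k$. When $l(Q)>k$, this forces $\epsilon_{l(Q)-1}>\eta_k$. From (10) and $8^{-k}\le\eta_k^2$, we obtain
$$P(\lambda(Q)>3\eta_k)\le C8^{-(l(Q)-k)},$$
which is trivially true when $l(Q)=k$. By (9), the cubes with $l(Q)=l$ have total volume at most $5dR_l/\eta_k$. Therefore,
$$\sum_Q|Q|P(\lambda(Q)>3\eta_k)\le\frac C{\eta_k}\sum_{l\ge k}R_l8^{-(l-k)}\le\frac{CR_k}{\eta_k}.$$
Finally, $\lambda^2\le C\sum_k\eta_k^2\mathbf 1(\lambda>3\eta_k)$ for $0<\lambda\le1$. Hence,
$$E\sum_Q|Q|\lambda(Q)^2\le C\sum_k\eta_kR_k=CR_0\sum_k2^{-k/4}.\qquad∎$$

### A.3 Proof for Theorem 1

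**Bias Decomposition.** Given parts I and II, the mean of $\widetilde w_i$ is $Ef(X)+\widetilde b_i$, where
$$\widetilde b_i=E\big[W\{f(X)-\widehat m(X)\}\big]$$
and the expectation refers to a new observation. For $Q\in\mathcal D_j$, put $\phi_Q=\bar f(Q)-\bar f(Q')$ if $j<J$, and $\phi_Q=\bar f(Q)-\widehat m(Q)$ if $j=J$. Then
$$f-\widehat m=\sum_{Q\in\mathcal D_0}\{f-\bar f(Q)\}\mathbf 1_Q+\sum_{j=0}^J\sum_{Q\in\mathcal D_j}\phi_Q\mathbf 1_Q.$$
Let $\nu(Q)=E\{W\mathbf 1(X\in Q)\}$. Lemma 1 and the Cauchy–Schwarz inequality yield
$$|\widetilde b_i|\le Ch+\sum_{j=0}^J\sqrt{S_jV_j},\qquad S_j=\sum_{Q\in\mathcal D_j}\frac{\lambda_Q\nu(Q)^2}{|Q|},\quad V_j=\sum_{Q\in\mathcal D_j}\frac{|Q|\phi_Q^2}{\lambda_Q}.\tag{11}$$
For $j<J$, we have $|\phi_Q|\le\operatorname{osc}(Q')$. Lemmas 2 and 1 then give $EV_j\le C\sum_{Q'}|Q'|\operatorname{osc}(Q')\le Cv_j$. For $j=J$, the bound $EV_J\le Cv_J$ follows from (7).

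**Coverage.** Given parts I and II, $\widehat S_j$ is a U-statistic with mean $S_j$. The two expectations in (8) are at most
$$C\sum_Q\lambda_Q^2\nu(Q)^2/|Q|\le Cnt_jS_j\qquad\text{and}\qquad C\sum_Q\lambda_Q^2=Cn^2t_j^2,$$
where we used $\max_Q\lambda_Q\le nt_j$. Thus,
$$\operatorname{Var}(\widehat S_j\mid{\rm I,II})\le C(t_jS_j+t_j^2).\tag{12}$$

Let $\bar S_j=(\widehat S_j)_++t_j$. We claim that $E(S_j/\bar S_j\mid{\rm I,II})\le C$. This is clear if $S_j\le t_j$. Otherwise, (12) shows that the event $\widehat S_j<S_j/2$ has probability at most $Ct_j/S_j$. The ratio is at most $S_j/t_j$ on this event and at most $2$ on its complement, which proves the claim.

Since $V_j$ is determined by parts I and II, it follows that $E\{S_jV_j/(\bar S_jv_j)\}\le C$. By Markov's inequality,
$$P\big(S_jV_j>L^2(j+1)^2\bar S_jv_j\text{ for some }j\big)\le CL^{-2}\sum_j(j+1)^{-2}.$$
Comparing (11) with (3) gives $P(|\widetilde b_i|>L\widetilde B_i)\le C/L^2$ once $L$ exceeds the constant in (11). For smaller $L$, this holds after enlarging $C$. Let $b_i$ be the average of $\widetilde b_i$ over the rotations. Then, unconditionally,
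$$P(|b_i|>L\widehat B_i)\le C(L^{-2}+N^{-1}).\tag{13}$$
On $\mathcal E$, the summands in (1) are bounded. Together with (6), this gives $E[(\widetilde w_i-\widetilde b_i-w_i)^2\mathbf 1_{\mathcal E}]\le C/N$. Chebyshev's inequality and (13) prove (4).

**Size of the Bound.** By (12), $E(\bar S_j\mid{\rm I,II})\le C(S_j+t_j)$. By the Cauchy–Schwarz inequality and $\lambda_Q\le1$,
$$S_j\le CE\{\pi_i(X)/\widehat\kappa_i-1\}^2\le C\{\Delta^2+(\widehat\kappa_i-\kappa_i)^2\}.$$
Moreover, $\sum_j(j+1)\sqrt{v_j}\le Cn^{-1/(4d)}\log n$. Thus, unconditionally,
$$E(\widetilde B_i\mathbf 1_{\mathcal E})\le h+C(\Delta+n^{-1/2})n^{-1/(4d)}\log n+C\sum_j(j+1)\sqrt{v_jE(t_j\mathbf 1_{\mathcal E})}.\tag{14}$$
We have $v_Jt_J\le Cn^{-5/4}$, so the term $j=J$ is $O(\varepsilon_N)$. For $j<J$, Lemma 2 gives
$$v_jE(t_j\mathbf 1_{\mathcal E})\le Cr_j^{1-d/2}\big(s^{1/2}+r_j^{1/2}\big)/n.\tag{15}$$

If $d\le2$, then $s,r_j\le Cn^{-1/4}$, and (15) is at most $Cn^{-9/8}$. The sum in (14) is therefore $O(n^{-9/16}\log^2n)=O(\varepsilon_N)$.

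If $d\ge3$, then $h^{1-d/2}s^{1/2}/n\le Ch^2$ by the choice of $h$. Hence, (15) is at most $Ch^2\{2^{-j/2}+(h/s)^{1/2}\}$. Since $h/s$ decays like a power of $n$ and $J\le C\log n$, the sum in (14) is $O(h)=O(\varepsilon_N)$.

In both cases, Markov's inequality yields (5). ∎

### A.4 Proof for Theorem 2

**Level.** Consider an arbitrary sequence of distributions in $\mathcal P_0$. Under $\mathcal H_0$, neither $m_i=m$ nor $f_i$ depends on $i$. The variables
$$\zeta_i=\mathbf 1(G=i)\{H(Y)-m(X)\}/\kappa_i$$
are bounded, centered and uncorrelated. Their variances $\sigma_i^2$ lie in $[c,1/c]$. Passing to subsequences, we may assume that the variances converge.

By Lemma 1 and (7), $E\|\widehat m_i-f_i\|_{L^2(P)}^2\le C(r_J+v_J)\to0$. Together with (6), this shows that the summand in (1) differs from $m(X)+\zeta_i$ by a function whose $L^2(P)$ norm tends to zero in probability. This function is determined by parts I and II and is bounded on $\mathcal E$. We apply Chebyshev's inequality conditionally in each rotation. As $\mathbf T$ removes terms common to all groups, we obtain
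$$\sqrt N\,\mathbf T(\widehat{\mathbf w}-\mathbf b)=\frac1{\sqrt N}\sum_k\mathbf T\boldsymbol\zeta_k+o_P(1),\qquad\widehat\sigma_i^2-\sigma_i^2=o_P(1).\tag{16}$$
By the Lindeberg theorem, $N\|\mathbf T(\widehat{\mathbf w}-\mathbf b)\|^2$ exceeds the bootstrap critical value with probability tending to $\alpha$. By (13) with $L=\log N$, this quantity is at least $A_N$ with probability tending to one. This proves (i).

**Local Power.** Let $d\le2$. Under $P_0$, (5) gives $\sqrt N\widehat B_i\log N=o_P(1)$, and (13) gives $\sqrt N\,\mathbf b=o_P(1)$. Hence,
$$\sqrt{A_N}=\Big\|N^{-1/2}\sum_k\mathbf T\boldsymbol\zeta_k\Big\|+o_P(1),\qquad\sigma_i^2=\sigma^2/\kappa_i.$$
Since $E(\dot\ell\mid G,X)=0$, we have $E(\zeta_i\dot\ell)=\delta_i$. Contiguity and Le Cam's third lemma give the limiting power $\Pi(\boldsymbol\delta/\sigma)$.

For resampling NANCOVA, we use three facts that hold under $P_0$ ([3], [11], and [17, Theorem 3 and Appendix A.2]). Its contrasts have the expansion (16), with $\mathbf b=\mathbf 0$ and with $m$ replaced by the linear predictor that defines $\sigma_{\rm lin}^2$. Its statistic is their squared norm, times a factor that converges to a positive constant. Its bootstrap distribution consistently estimates the null limit.

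Replacing $m$ by another function of $X$ does not change $E(\zeta_i\dot\ell)$. The limiting power is therefore $\Pi(\boldsymbol\delta/\sigma_{\rm lin})$. Finally, $t\mapsto\Pi(t\boldsymbol\delta)$ is nondecreasing for $t\ge0$ by Anderson's inequality. ∎

### A.5 A Bound for Mixtures

In all lower bounds, $X$ is uniform and $Y\in\{-1,1\}$, so that $H(1)-H(-1)=1/2$. Densities refer to the law under which $G$, $X$ and $Y$ are independent and uniform. We always have $\pi_i\ge1/(2a)$ and $|E(Y\mid X,G)|\le1/2$, so (B2)–(B4) hold. Let $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The rejection probabilities of a test under two laws differ by at most $d_H$.

Consider two priors on densities with values in $[1/4,9/4]$. Suppose that the covariate space contains $B$ disjoint *blocks* of volume $v\le1/N$, each divided into $M_0$ *cells* of equal volume. Outside the blocks, both priors give the same fixed density. Under each prior, the restrictions to different blocks are independent. For $k$ observations in one block, let $p_k$ and $q_k$ be the two prior means of the product of their densities. A *collision* means that two of these observations share a cell.

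**Lemma 3.** *Suppose that $p_1=q_1$ and that $|p_k-q_k|\le C^k\{\theta_1+\theta_2\mathbf 1(\text{collision})\}$ for $k\ge2$. Then the two mixture laws of the full sample satisfy*
$$d_H^2\le CB(Nv)^2\big(\theta_1^2+\theta_2^2/M_0\big).$$

*Proof.* The covariates have the same law under both mixtures. Given the covariates, both mixtures factorize over the blocks, and $d_H^2$ is subadditive over products. A block with at most one observation contributes zero.

For a block with $k\ge2$ observations, we have $(\sqrt{p_k}-\sqrt{q_k})^2\le4^k(p_k-q_k)^2$, and a collision has probability at most $k^2/M_0$. Given $k$, its expected contribution is thus at most $C^k(\theta_1^2+\theta_2^2/M_0)$. For $k\sim\operatorname{Bin}(N,v)$,
$$E\{C^k\mathbf 1(k\ge2)\}\le E\{k(k-1)C^k\}\le C^2(Nv)^2e^{CNv}.$$
Summing over the blocks proves the lemma. ∎

### A.6 Proof for Theorem 3

**Upper Bound.** Choose $L$ large. By (4), the test has level $\alpha$ for large $N$. Under balance, (4) and (5) show that, with probability at least $\beta$, every interval contains its $w_i$ and has half-length at most $L(L\varepsilon_N+N^{-1/2})$. On this event, the test rejects if two effects differ by more than four times this amount.

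**Lower Bound for $d\le2$.** Let $G$ be uniform and independent of $X$. Compare $E(Y\mid X,G)=0$ with $E(Y\mid X,G)=\tau e_G$. Then $w_2-w_1=\tau/2$, and $d_H^2\le CN\tau^2$ for the full sample. Take $\tau$ to be a small multiple of $N^{-1/2}$.

**Lower Bound for $d\ge3$.** Let $K=\lceil N^{1/d}\rceil$, and divide the unit cube into cubes indexed by $z\in\{0,\dots,K-1\}^d$. The blocks are the cubes with $\sum_rz_r=K-1$. Their number $B$ lies between $K^{d-1}/(d-1)!$ and $K^{d-1}$. Put $\mu=-1/2$ on cubes with a smaller index sum and $\mu=1/2$ on cubes with a larger one.

Divide each block into $(2M)^d$ cells indexed by $\{0,\dots,2M-1\}^d$, and call the index sum of a cell its *level*. Independently for each block, draw $\Lambda$ uniformly from $\{M,\dots,2M-1\}$. Put $\mu=-1/2$ below level $\Lambda$ and $\mu=1/2$ above it. The cells of level $\Lambda$ form the *layer*. Each layer has $\binom{\Lambda+d-1}{d-1}\ge M^{d-1}/(d-1)!$ cells. Hence, the layers have total volume at least $1/(CKM)$.

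Outside the layers, both priors use the density $1+\mu(x)y$. On each cell of a layer, they use
$$\text{null: }(1+\xi e_g/2)(1+\xi y/2),\qquad\text{alternative: }1+e_gy/4,$$
where the $\xi$ are independent uniform signs, one per cell.

If $x\le x'$ lie in different cubes, the index sum strictly increases. If they lie in different cells of one block, the level strictly increases. Thus, (B1) holds for any cellwise constant values of the regression in $[-1/2,1/2]$ on the layers. The null densities factorize in $g$ and $y$, so they belong to $\mathcal P_0$. The alternatives are balanced, and $w_2-w_1$ equals one eighth of the volume of the layers.

The sign average of the null density equals the alternative density. Given $\Lambda$, the two averaged products therefore agree unless a collision occurs in the layer. For $k$ given observations, $\Lambda$ equals the level of one of them with probability at most $k/M$. Consequently,
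$$|p_k-q_k|\le(9/4)^k\,\frac kM\,\mathbf 1(\text{collision}).$$
Lemma 3 gives $d_H^2\le CK^{d-1}M^{-(d+2)}$. Choose $M=\lceil(AK^{d-1})^{1/(d+2)}\rceil$, with a constant $A$ so large that $d_H<\beta-\alpha$. Then no level-$\alpha$ test has power $\beta$ against all these alternatives. Their effects are at least
$$\frac1{CKM}\asymp K^{-(2d+1)/(d+2)}\asymp N^{-(2d+1)/(d(d+2))}.\qquad∎$$

### A.7 Proof for Theorem 4

Only the first four coordinates are used. Let $\mu(x)=(x_1+\dots+x_4)/16$ and $\tau=\delta/\sqrt N$, and fix $\eta\in(0,1/2)$. Take $K^4$ cubic blocks with $M^4$ cubic cells each, where $K=\lceil N^{7/20}\rceil$ and $M=\lceil N^{1/8}\rceil$. Put $\theta=8M\tau/\eta$, and note that $K\theta\to0$.

Within a block, let $u\in[0,1]^4$ be the local coordinates and $\bar u$ their mean. Define
$$\chi(u)=\min\Big\{1,\ \eta^{-1}\min_r\min(u_r,1-u_r)\Big\},\qquad\omega(u)=\frac\eta{4M}\,\chi(Mu\bmod1).$$
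Independently, draw a uniform sign $\xi$ for each cell and a uniform $V\in[0,1]$ for each block. The function $\omega$ vanishes on cell boundaries and is $\frac14$-Lipschitz in each coordinate. Hence, $\bar u+\xi\omega(u)$ is nondecreasing with values in $[0,1]$. Put
$$\psi(u)=\theta\chi(u)\big\{\mathbf 1(\bar u+\xi\omega(u)>V)-\bar u\big\},\qquad I(u)=\mathbf 1\big(|V-\bar u|<\omega(u)\big).$$
The null prior uses the density $(1+\xi Ie_g/2)\{1+(\mu+\psi)y\}$.

For $u\le u'$, we have $\psi(u')-\psi(u)\ge-\theta(\eta^{-1}+\frac14)\|u'-u\|_1$, while $\mu$ increases by $\|u'-u\|_1/(16K)$. Also, $\psi$ vanishes on block boundaries. Thus, for large $N$, the function $\mu+\psi$ is nondecreasing and these densities belong to $\mathcal P_0$.

The prior means are $E\psi=0$, $E(\xi I)=0$ and $E(\xi I\psi)=\theta\chi\omega$. The mean density is therefore
$$\bar p=1+(\mu+e_g\theta\chi\omega/2)y.$$
It differs from the density of $P_\tau$ by at most $\tau$, and only on a set of volume at most $16\eta$. Hence, $d_H^2(\bar p^{\otimes N},P_\tau^{\otimes N})\le C\delta^2\eta$.

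We apply Lemma 3 with the point mass at $\bar p$ as the second prior. Deleting $\psi$ from the null density and $e_g\theta\chi\omega/2$ from $\bar p$ changes $p_k$ and $q_k$ by at most $C^k\theta$. After this deletion and given $V$, the sign-averaged products agree unless two observations with $I=1$ collide. Each observation has $I=1$ with probability at most $1/M$. Thus, the lemma applies with $\theta_1=\theta\le1/K$ and $\theta_2=1/M$, and it gives
$$d_H^2\le CN^2K^{-4}(K^{-2}+M^{-6})\to0.$$
The limit superior of the power is consequently at most $\alpha+C\delta\sqrt\eta$. Let $\eta\to0$. ∎

### A.8 Proof for Theorem 5

**Level.** Condition on part I and on all covariates and labels. Every link $(k,k')$ has $X_k\le X_{k'}$, so $U_{ij}$ has a nonpositive conditional mean. By Hoeffding's inequality, it exceeds its threshold with probability at most $\alpha/a^2$. A union bound proves (i).

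**Upper Bound.** The results of Section A.1 apply to the present grid, since $nh\ge\sqrt n$. Let $i,j$ be the ordered groups, so that $f_j\ge f_i$. For $x\in Q$ and $x'\in Q+h\mathbf 1$,
$$f_j(x)-f_i(x')\ge(f_j-f_i)(x)-\{f_i(x_Q+2h\mathbf 1)-f_i(x_Q)\}.$$
The cubes without a diagonal successor have total volume at most $dh$. Lemma 1 therefore yields
$$\frac{EU_{ij}}{n(n-1)h^d}\ge\frac1CE(f_j-f_i)(X)-Ch\ge\frac{\rho-2\|\widehat H-H\|_\infty}C-Ch.$$
Given one subject, another is linked with it with probability at most $Ch^d$. By (8) and the second moment of the binomial distribution,
$$\operatorname{Var}U_{ij}+E\sum_kc_k^2\le C(n^3h^{2d}+n^2h^d)\le C(n^2h^d)^2h^2,$$
where the last step uses the choice of $h$. By (6) and the inequalities of Chebyshev and Markov, the power is at least $\beta$ for large $N$ once $\rho$ is a sufficiently large multiple of $h$.

**Lower Bound.** For $d\le2$, the two-point alternative in Section A.6 is ordered and gives the claim. For $d\ge3$, let $K=\lceil(AN^2)^{1/(d+2)}\rceil$ with $A\ge1$, so that $K^d\ge N$. Use all $K^d$ cubes as blocks. Put $\tau=1/(8dK)$ and $\mu_z=2\tau\sum_rz_r$. With one independent uniform sign $\xi$ per block, take
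$$\text{null: }(1+\xi e_g/2)\{1+(\mu_z+\xi\tau)y\},\qquad\text{alternative: }(1+\xi e_g/2)\{1+(\mu_z+e_g\tau/2)y\}.$$
Both satisfy (B1), because $\mu_z$ increases by at least $2\tau$ between distinct comparable blocks. The null densities lie in $\mathcal P_0$, and the alternatives lie in $\mathcal A_{\rm ord}(\tau/4)$.

Both sign averages equal $1+(\mu_z+e_g\tau/2)y$, and $|p_k-q_k|\le C^k\tau$. Lemma 3 gives $d_H^2\le CN^2K^{-(d+2)}\le C/A$. For a large constant $A$, it follows that $\rho_N^{\rm ord}\ge\tau/4\asymp N^{-2/(d+2)}$. ∎
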